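# Capped Ballots in Committee Elections: Does Exponential Convergence Survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhaim, Hemenway Falk and Tsoukalas show that approval voting elects an honest blockchain committee with failure probability exponentially small in the number $n$ of voters, provided enough honest candidates hold a fixed lead. We ask whether this rate is attainable when ballots are capped, as they are in practice. We use their model: independent candidate types, Gaussian signals of strength $\Delta$, simultaneous voting, and a committee of fixed size. For a fixed cap and any pool of size polynomial in $n$, the answer is no, whatever the strategies and the counting rule. The failure probability is at least $\exp(-n^{(1+\rho)/2+o(1)})$ for some $\rho(\Delta)<1$, with $\rho=\Delta$ when $\Delta<1$. A large enough pool attains $\exp(-c\sqrt n)$. In a weak-signal limit with a large pool, we prove a square-root law in the number of voters and the ballot length. Its constant is exact when the committee tolerates no malicious member. In that limit, for every committee size and fixed cap, an insincere "waitlist" strategy at least doubles the failure exponent of sincere voting.

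## 1 Introduction

A blockchain that elects its block producers holds millions of elections, and one dishonest committee can break it. What matters is therefore how fast the failure probability falls as the electorate grows. Benhaim, Hemenway Falk and Tsoukalas (2021), henceforth BHT, study $n$ voters who observe noisy signals about $m$ candidates. If enough honest candidates are approved with probability at least $\delta$ higher than every malicious one, their Theorem 3 bounds the failure probability by $2m^2e^{-\delta^2n/2}$.

### Ballot caps and the size of the pool

That bound is conditional on the pool. Each candidate is honest with probability $p$, so with probability $(1-p)^m$ nobody honest can be elected. For the overall failure probability to be exponentially small, the pool must grow with the electorate. This is harmless if voters may approve as many candidates as they like. The systems surveyed by BHT, however, allow 30 approvals (EOS) or just one (Cosmos).

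It is not obvious that a cap hurts. Sincere voters do scatter their votes over a large pool. But each voter sees a signal about *every* candidate. Voters could agree to look at the front of the list, move on only if it looks bad, and so concentrate their votes without communicating.

### Research Questions

Can any such coordination, or any better way of counting, give exponential convergence with capped ballots? If not, what is the best rate? Does sincere voting attain it?

### Summary of Model

We keep BHT's prior, signals and objective. Voters may use arbitrary strategies, each choosing among at most $e^b$ ballots, and an arbitrary rule selects the committee. The election fails if $r$ or more malicious candidates are elected. We study the exponent $\mathcal E=\log(1/\Pr[\text{failure}])$.

### Summary of Results

Our main result (Theorem 1) rules out exponential convergence at every fixed signal strength. For a fixed cap and a polynomial pool, $\mathcal E\le n^{(1+\rho)/2+o(1)}$ with $\rho<1$. BHT's comparison of elections with lotteries uses $\Delta=0.01$. At that strength, the best exponent over all polynomial pools lies between $cn^{0.5}$ and $n^{0.505+o(1)}$.

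When $\Delta\to0$ at a moderate rate and the pool is large, the powers of $n$ match (Theorem 2). For $1\ll b\ll n\Delta^2$ and $r=1$, the optimal exponent is
$$(2+o(1))\,\Delta\sqrt{nb\log\tfrac1{1-p}},$$
and ordinary approval counting attains it. For general $r$, our two bounds differ by a factor $\sqrt r$.

Coordination does help. In the same limit, with a fixed cap, waitlist voting at least doubles the exponent of every profile that treats candidates symmetrically (Corollary 2). Finally, if voters can see earlier votes, even single-choice ballots converge exponentially (Proposition 5). The slowdown thus needs both short ballots and simultaneous voting.

## 2 Literature Review

The closest work is BHT. A recent survey (*SoK: Economics for Decentralization*, §8.2) observes that their bound loses its force when $\delta$ shrinks with $n$. Our result is consistent with BHT's theorem. It implies that, with a fixed cap and a polynomial pool, no strategy can maintain a constant $\delta$ outside an exponentially rare set of pools.

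Chierichetti and Kleinberg (2012) study how many cooperating voters plurality voting needs to identify one correct alternative. Caragiannis et al. (2020) and Allouche et al. (2022) recover a committee from noisy approval ballots. Lee (2017) and Halpern et al. (2022) study short ballots when voters have differing preferences.

Our problem resembles finding a good arm in an infinite-armed bandit. Fixing a shortlist and then testing it pays twice for confidence (Aziz et al. 2018), and Proposition 1 is the voting form of that idea. Adaptive sampling does much better (Chandrasekaran and Karp 2014; de Heide et al. 2021; Gong and Sellke 2023). Our voters fit neither setting: each sees all the arms before choosing what to report, but nothing that the others saw.

Barnes, Han and Özgür (2020) bound the Fisher information in a short message, and Lemma 1 is their bound in the form we need. Their estimation lower bounds also hold for interactive protocols. By Proposition 5 ours cannot, so a further argument is required.

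That argument borrows three ideas. Chase, Moran and Yehudayoff (2023) use a fixed-point theorem to find inputs on which a learner's output is spread out. Azrieli and Shmaya (2013) round mixed fixed points by concentration. Bogdanov and Mossel (2011) use hypercontractivity to limit agreement between noisy observers. The related task of agreeing on a 1 in a dense string, with few queries rather than noisy observations, is studied by Goldwasser et al. (2021). We know of no earlier result that excludes exponential convergence for capped elections under arbitrary strategies.

## 3 Model

### 3.1 Elections with Limited Information and Short Ballots

Candidate $j\in[m]$ is honest ($x_j=1$) with probability $p\in(0,1)$ and malicious ($x_j=0$) otherwise, independently. We call $x$ the *world* and write $\pi$ for its law. After rescaling BHT's signals, voter $i$ observes
$$Y_i=\Delta x+Z_i,\qquad \Delta=(p_h-p_m)/\sigma>0,$$
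where the $Z_i$ are independent standard Gaussian vectors. Throughout, $Z$ is a standard Gaussian of the appropriate dimension, logarithms are natural, and $n\ge2$.

A committee has $k\le m$ members and tolerates a malicious fraction $\beta\in[0,1)$. It *fails* if it has at least $r=\lfloor\beta k\rfloor+1$ malicious members. The parameters $p,k,\beta$ are fixed.

**Definition 1 (Ballot length).** An election has *ballot length* $b\ge1$ if each voter chooses among at most $e^b$ ballots, by an arbitrary randomized function of her own signals. An arbitrary rule maps the ballots to a committee. Voters may differ in their strategies and ballot sets. They may share randomness that is independent of the types and signals.

**Definition 2 (Up-to-$t$ approval voting).** Each voter approves at most $t$ candidates, and the $k$ highest scores win. As in BHT, ties and unfilled seats are resolved adversarially.

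Up-to-$t$ voting has ballot length at most $t\log(m+1)$. Adversarial tie-breaking only increases the failure probability, so upper bounds on $\mathcal E$ under Definition 1 apply to it.

| Symbol | Meaning |
|---|---|
| $q=1-p$, $\;L=\log(1/q)$ | Probability that a candidate is malicious, and its cost in the exponent |
| $N=n\Delta^2$ | Total signal about one candidate |
| $\mathcal E$ | $\log(1/\Pr[\text{failure}])$, with the probability taken over types and signals |
| $\mathcal E^*(b)$ | Supremum of $\mathcal E$ over elections of ballot length $b$ |

Besides fixed $\Delta$, we consider the *weak-signal regime*
$$n\to\infty,\qquad \Delta\log n\to0,\qquad n\Delta^6\to\infty,\qquad m\le n^{O(1)}.\tag{W}$$

### 3.2 Classes of Voting Strategies

**Definition 3 (Neutral voting).** A profile of approval strategies is *neutral* if it uses no shared randomness and each voter's strategy commutes with relabelling the candidates.

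BHT's cardinal strategies are neutral. So are their threshold strategies, once truncated to the $t$ best signals. We call these strategies *sincere*.

**Definition 4 (Waitlist voting).** Fix $J$ disjoint, ordered groups of $G$ candidates each, and a level $\zeta>0$. In every group, each voter is assigned $t$ disjoint *cells* of $g$ candidates. She goes to the first group whose average signal exceeds $2\zeta\Delta$. There she approves the candidate with the highest signal in each of her cells. If no group qualifies, she abstains.

## 4 Analysis

We begin with a benchmark (§4.1). We then bound the failure probability of an arbitrary election (§4.2), and apply the bound to fixed signals (§4.3) and weak signals (§4.4). All proofs are in the Appendix.

### 4.1 A Benchmark

**Proposition 1 (Shortlists).** Fix $\Delta$. There is $c>0$ such that, for large $n$, all $t\le n$ and all $m\ge\sqrt{nt}$, some up-to-$t$ profile has $\mathcal E\ge c\sqrt{nt}$.

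Taking $t=m=n$ gives exponential convergence for uncapped ballots.

### 4.2 The Probability of Electing a Dishonest Committee

The argument has three steps.

1. Short ballots give the electorate a fixed budget of *attention*.
2. With prior probability at least $\frac12q^M$, no honest candidate receives much of that budget. How much depends on the parameter $M$.
3. In such a world, some winners can be turned malicious without the ballots changing much.

#### 4.2.1 Attention

Let $P_i(B\mid\theta)$ be the probability that voter $i$ casts $B$ when her signal is $\theta+Z$. For nonempty $R\subseteq[m]$, put $\partial_R=\sum_{j\in R}\partial/\partial\theta_j$. The Fisher information of the ballots in direction $\mathbf 1_R$ is
$$I_R(\theta)=\sum_i\sum_B\frac{(\partial_RP_i(B\mid\theta))^2}{P_i(B\mid\theta)},$$
where ballots of probability zero are omitted. Fix $\kappa\in(0,1)$, and let $I_R^*$ be the same quantity, for the same strategies, when the noise has variance $1-\kappa^2$. Define
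$$f_R=\frac{(1-\kappa^2)I_R^*}{2|R|nb},\qquad a_R(\theta)=\mathbb E f_R(\theta+\kappa Z).$$
We call $a_j(\Delta x)$ the *attention* paid to candidate $j$ in world $x$.

**Lemma 1 (Attention budget).** At every point,
$$\sum_jf_j\le1,\qquad f_R\le\min\Big\{\sum_{j\in R}f_j,\ \frac1{2b}\Big\},\qquad I_R\le\frac{2|R|nb}{1-\kappa^2}\,a_R .$$

#### 4.2.2 Splitting the attention

It is not enough to make the most watched candidates malicious, because voters may notice and look elsewhere. We instead use Brouwer's theorem to find a prior that is in balance with the voters' reaction to it. Under that prior, every candidate who can be honest gets little attention on average. The next lemma shows that a world drawn from it is unlikely to create a new focal point.

**Lemma 2 (No accidental focal points).** There is $\rho=\rho(\Delta,\kappa)\in(0,1)$ with the following property. Let $X\in\{0,1\}^m$ have independent coordinates with arbitrary biases. Let $f:\mathbb R^m\to[0,1]$ be measurable, and put $a(\theta)=\mathbb Ef(\theta+\kappa Z)$. Then
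$$\mathbb E\big[a(\Delta X)^{1+1/\rho}\big]\le\big(\mathbb E\,a(\Delta X)\big)^{1/\rho}.$$
If $\kappa^2>\Delta^2/2$, one may take $\rho=\Delta/\sqrt{\kappa^2+\Delta^2/2}$.

**Lemma 3 (Splitting).** For every $M\ge1$, with $\pi$-probability at least $\frac12q^M$, every honest candidate $j$ satisfies
$$a_j(\Delta x)\le2^\rho M^{-(1-\rho)/(1+\rho)}.$$

Neither bound depends on the size of the pool.

#### 4.2.3 Substituting malicious winners

Put
$$\Gamma(M)=\frac1{1-\kappa^2}\exp\Big(4\Delta\sqrt{r\log n}+\frac\Delta\kappa\sqrt{2r\log M}\Big).$$

**Lemma 4 (Substitution).** Let $M\ge1$, $\lambda\ge1/M$ and $\eta\in(0,1]$. Let $\mathcal G$ be a set of worlds in which $a_R(\Delta x)\le\lambda$ for every nonempty set $R$ of at most $r$ honest candidates. Then
$$\mathcal E\le\log\frac1{\pi(\mathcal G)}+(1+\eta)\,\Gamma(M)\,rNb\lambda+\frac{C\log(m+1)}\eta,$$
where $C$ depends only on $p$, $r$ and an upper bound for $\Delta$.

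Since $a_R\le\sum_{j\in R}a_j$, Lemmas 3 and 4 give, for every election and every $M\ge1$,
$$\mathcal E\le LM+(1+\eta)\,2^\rho\,\Gamma(M)\,\frac{r^2Nb}{M^{(1-\rho)/(1+\rho)}}+\frac{C\log(m+1)}\eta.\tag{1}$$

### 4.3 No Exponential Convergence (Main Result)

**Theorem 1.** For every $\Delta>0$ there are $\rho(\Delta)<1$ and $C=C(\Delta,p,r)$ such that every election of ballot length $b$ satisfies
$$\mathcal E\le(nb)^{(1+\rho)/2}\,e^{C\sqrt{\log(nb)}}+C\log(m+1).$$
For $\Delta<1$, one may take $\rho=\Delta$.

Combining this with Proposition 1 gives the following.

**Corollary 1.** Fix $\Delta$ and $t$, and let $\sqrt{nt}\le m\le n^{O(1)}$. The best exponent achievable with up-to-$t$ ballots lies between $c\sqrt n$ and $n^{(1+\rho)/2+o(1)}$. This holds both for approval counting and for the best counting rule.

Theorem 1 also says how long ballots must be. With a polynomial pool, exponential convergence requires $b\ge n^{(1-\rho)/(1+\rho)-o(1)}$. At $\Delta=0.01$, the cap must eventually exceed $n^{0.98}$.

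### 4.4 Weak Signals: A Square-Root Law

**Proposition 2 (Waitlist voting).** Assume (W). Let $t\ge1$ and $g\to\infty$ be integers, and put $M=\sqrt{rNt\log g/L}$. Suppose $tg=o(M)$ and $M=o(m)$. For every fixed $\varepsilon\in(0,1/4)$ and large $n$, some waitlist profile with $J=\lceil2/\varepsilon\rceil$ groups has
$$\mathcal E\ge(2-8\varepsilon)\sqrt{rLNt\log g}$$
under up-to-$t$ approval voting. Each voter uses at most $Jg^t+1$ different ballots.

**Theorem 2 (Square-root law).** Assume (W), with $b\to\infty$, $b=o(N)$ and $m/\sqrt{Nb}\to\infty$. Then
$$(2-o(1))\sqrt{rLNb}\ \le\ \mathcal E^*(b)\ \le\ (2+o(1))\,r\sqrt{LNb}.$$
Approval counting attains the lower bound. In particular, for $r=1$, waitlist voting has an asymptotically optimal exponent among all elections of the same ballot length.

The constant 2 has a simple explanation when $r=1$. A fixed shortlist of size $M$ fails if the list is bad *or* the votes are misleading. Its exponent is about $\min\{LM,Nb/M\}$. A waitlist spreads its votes over $M$ candidates only when nearly all of them are malicious. Failure then needs *both* accidents, and the exponent is $\min_M(LM+Nb/M)$.

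The factor $r$ in the upper bound cannot be replaced by $O(\sqrt r)$, because a general election can put whole slates on the ballot.

**Proposition 3 (Slates).** Under the hypotheses of Theorem 2, if $q<\beta$, then
$$\mathcal E^*(b)\ge\big(\tfrac1{72}-o(1)\big)(\beta-q)^2\,k\sqrt{Nb}.$$

So when $q<\beta$, the optimum is of order $k\sqrt{Nb}$, with constants depending only on $p$ and $\beta$.

## 5 Comparison of Protocols

### 5.1 Sincere Voting

For a fixed cap $t$, put $\Lambda=\sqrt{2rtLN\log N}$.

**Proposition 4 (Neutral profiles).** Fix $t$, let $m\le n^{O(1)}$, and consider a neutral up-to-$t$ profile with any counting rule.

1. For every fixed $\Delta$, we have $\mathcal E\le n^{1/2+o(1)}$.
2. Under (W), we have $\mathcal E\le(\frac12+o(1))\Lambda$.

**Corollary 2.** Assume (W), fix $t$, and let $m\ge\sqrt N\log N$. Waitlist voting attains $\mathcal E\ge(1-o(1))\Lambda$, asymptotically at least twice the exponent of any neutral profile. If also $r=1$ and $m\le N^{1/2+o(1)}$, then no up-to-$t$ election exceeds $(1+o(1))\Lambda$.

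BHT (§6.1) describe voting for the most promising candidate as optimal under single-choice voting. In the regime of Corollary 2 that profile is not the best one. Even with the polynomial pool size most favourable to it, sincere voting needs asymptotically at least four times as many voters to match a waitlist.

### 5.2 Open Ballots

**Proposition 5 (Sequential voting).** Fix $\Delta$ and let $m\ge n$. Suppose voters act in turn and see the earlier ballots. Then some up-to-1 profile has $\mathcal E\ge cn$ for a constant $c>0$ and all large $n$.

The strategy is the random-walk search for a biased coin of Chandrasekaran and Karp (2014), carried out through the ballots.

## 6 Discussion and Conclusion

With capped ballots and simultaneous voting, an election cannot both search a large pool and vet its winners thoroughly. For weak signals, its security exponent grows only as the square root of the electorate. Several limitations remain.

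**Fixed signal strength:** We have not determined the exact power of $n$ for fixed $\Delta$. It lies in $[\frac12,\frac{1+\rho}2]$, and it is at most $\frac12$ for neutral profiles. The only polynomial loss is in Lemma 3. We conjecture that the power is $\frac12$ for every $\Delta$.

**Larger tolerances:** For $r>1$, the optimal constant in Theorem 2 remains open.

**Modelling assumptions:** We assume equal stakes, a common signal precision and cooperating voters. Real chains publish votes as they arrive. Proposition 5 shows that this can matter a great deal, but only if voters use what they see.

## Appendix: Proofs

Our upper bounds on $\mathcal E$ are uniform over elections. In proving them we may therefore condition on the shared randomness and on the rule's randomness. Ballots are then independent given the world, and the rule is deterministic.

### A.1 A Gaussian Inequality

The following is the standard level-one inequality.

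**Lemma 5.** Let $f:\mathbb R^d\to[0,1]$ be measurable, let $\tau>0$, and suppose $H(u)=\mathbb Ef(u+\tau Z)$ is not identically zero. Then $|\nabla\log H|^2\le2\tau^{-2}\log(1/H)$, so $\sqrt{2\log(1/H)}$ is $\tau^{-1}$-Lipschitz. If $M\ge1$, $\lambda\ge1/M$ and $H(u)\le\lambda$, then
$$H(u+v)\le\lambda\exp\big(|v|\sqrt{2\log M}/\tau\big).$$

**Proof.** The vector $y=\tau\nabla\log H(u)$ is the mean of $Z$ after reweighting by $f(u+\tau Z)/H(u)$. This weight is at most $1/H(u)$. Jensen's inequality for $e^{\langle y,Z\rangle}$ gives $e^{|y|^2}\le e^{|y|^2/2}/H(u)$, which is the first claim.

The last claim is trivial for $\lambda\ge1$. Otherwise put $z=\sqrt{2\log(1/\lambda)}\le\sqrt{2\log M}$. Then
$$\log(1/H(u+v))\ge\tfrac12(z-|v|/\tau)_+^2\ge\tfrac12z^2-z|v|/\tau.\qquad∎$$

### A.2 Proofs for Section 4

**Proof of Proposition 1.** Shortlist $M=\lceil\sqrt{nt}\rceil\ge t$ candidates. Assign each to $\nu=\lfloor nt/M\rfloor$ distinct voters, cyclically, so that no voter has more than $t$. A voter approves an assigned candidate if its signal exceeds $\Delta/2$.

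Let $\delta=2\Phi(\Delta/2)-1$. Honest and malicious candidates are approved with probabilities $(1+\delta)/2$ and $(1-\delta)/2$. By Hoeffding's inequality, a given score fails to lie strictly on the correct side of $\nu/2$ with probability at most $e^{-\delta^2\nu/2}$. If no score does so and the shortlist has $k$ honest members, the committee is entirely honest. Hence
$$\Pr[\text{failure}]\le M^kq^{M-k}+Me^{-\delta^2\nu/2}.\qquad∎$$

**Proof of Lemma 1.** Let $Q_i(B\mid u)$ be the ballot probabilities at noise variance $1-\kappa^2$. By Lemma 5,
$$(1-\kappa^2)\sum_jI_j^*=(1-\kappa^2)\sum_{i,B}Q_i|\nabla\log Q_i|^2\le2\sum_{i,B}Q_i\log\frac1{Q_i}\le2nb.$$
Cauchy–Schwarz gives $I_R^*\le|R|\sum_{j\in R}I_j^*$. Writing $B_i$ for voter $i$'s ballot, we also have
$$(1-\kappa^2)I_R^*=\sum_i\mathbb E\big[\mathbb E[\langle\mathbf 1_R,Z_i\rangle\mid B_i]^2\big]\le n|R|.$$
Finally, $P_i(B\mid\theta)=\mathbb EQ_i(B\mid\theta+\kappa Z)$. Cauchy–Schwarz gives $(\partial_RP_i)^2/P_i\le\mathbb E[(\partial_RQ_i)^2/Q_i]$, so $I_R(\theta)\le\mathbb EI_R^*(\theta+\kappa Z)$. ∎

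**Proof of Lemma 2.** We follow the method of Gross (1975). A measure satisfies $\mathrm{LSI}(c)$ if $\operatorname{Ent}(F^2)\le2c\,\mathbb E|\nabla F|^2$ for all smooth $F$, where $\operatorname{Ent}(W)=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW$. We use three standard facts (Bakry, Gentil and Ledoux 2014, Chapter 5).

- A density proportional to $e^{-V}$ with $V''\ge1/c$ satisfies $\mathrm{LSI}(c)$ (Bakry–Émery).
- Adding to $V$ a function of oscillation at most $A$ multiplies $c$ by at most $e^A$ (Holley–Stroock).
- $\mathrm{LSI}(c)$ passes to product measures.

*Step 1: an LSI that is uniform in the biases.* Write $\kappa^2=\alpha^2+\tau^2$ with $\alpha,\tau>0$, and let $U=\Delta X+\alpha Z$. If $X_j$ has bias $p_j$, then $U_j$ has potential $V(y)=y^2/(2\alpha^2)-h(y)$, where
$$h(y)=\log\big(1-p_j+p_je^{(\Delta y-\Delta^2/2)/\alpha^2}\big),\qquad0\le h'\le\frac\Delta{\alpha^2},\qquad h''\le\frac{\Delta^2}{4\alpha^4}.$$
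If $\kappa^2>\Delta^2/2$, choose $\alpha^2=\Delta^2/2$. Then $V''\ge\Delta^{-2}$, so $U$ satisfies $\mathrm{LSI}(c)$ with $c=\Delta^2$.

Otherwise choose $\alpha=\tau$, and let $\bar h(y)$ be the average of $h$ over $[y,y+2\Delta]$. Then $\bar h''\le1/(2\alpha^2)$ and $0\le\bar h-h\le\Delta^2/\alpha^2$. So $U$ satisfies $\mathrm{LSI}(c)$ with $c=2\alpha^2e^{\Delta^2/\alpha^2}$.

*Step 2: moments.* Let $H(u)=\mathbb Ef(u+\tau Z)$, which we may assume is positive. Put $K=c/\tau^2$ and $\psi(s)=-\log\mathbb EH(U)^s$. The LSI for $F=H^{s/2}$ and Lemma 5 give
$$\operatorname{Ent}(H^s)\le Ks^2\,\mathbb E[H^s\log(1/H)].$$
Dividing by $\mathbb EH^s$ gives $\psi-s\psi'\le Ks^2\psi'$. Thus $\psi(s)(1+Ks)/s$ is nondecreasing.

Set $\rho=\sqrt{K/(1+K)}$ and $s=1+1/\rho$. Then
$$\psi(s)\ge\frac{s(1+K)}{1+Ks}\,\psi(1)=\frac{\psi(1)}\rho.$$
Since $a(\Delta X)=\mathbb E[H(U)\mid X]$, Jensen's inequality finishes the proof. In the first case of Step 1, $\rho^2=\Delta^2/(\tau^2+\Delta^2)=\Delta^2/(\kappa^2+\Delta^2/2)$. ∎

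**Proof of Lemma 3.** For $\mathbf p\in[0,p]^m$, let $\pi_{\mathbf p}$ be the product measure with biases $p_j$, and let $w_j(\mathbf p)=\mathbb E_{\pi_{\mathbf p}}a_j(\Delta X)$. The $w_j$ are continuous and sum to at most 1.

Consider the map that replaces each $p_j$ by $p_j+1/M-w_j(\mathbf p)$, clipped to $[0,p]$. By Brouwer's theorem it has a fixed point, at which
$$p_j>0\ \Rightarrow\ w_j\le1/M,\qquad\qquad p_j<p\ \Rightarrow\ w_j\ge1/M.$$
The second implication shows that at most $M$ biases differ from $p$. Hence $\pi(x)\ge q^M\pi_{\mathbf p}(x)$ for all $x$. The first implication and Lemma 2 give
$$\sum_{j:\,p_j>0}\mathbb E_{\pi_{\mathbf p}}a_j(\Delta X)^{1+1/\rho}\le\sum_{j:\,p_j>0}w_j^{1/\rho}\le M^{1-1/\rho}.$$
By Markov's inequality, with $\pi_{\mathbf p}$-probability at least $\frac12$, every $j$ with $p_j>0$ has $a_j(\Delta X)\le2^\rho M^{-(1-\rho)/(1+\rho)}$. Candidates with $p_j=0$ are almost surely malicious. ∎

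**Proof of Lemma 4.** Fix $x\in\mathcal G$. Since $k\ge r$, there is an $r$-set $S$ such that the event $A$ that all of $S$ is elected has probability at least $m^{-r}$ in world $x$. Let $R$ be the honest part of $S$, and put $x'=x-\mathbf 1_R$. In world $x'$, the event $A$ is a failure.

Put $\theta_s=\Delta(x-s\mathbf 1_R)$ and $h(s)=-\log\Pr_{\theta_s}[A]$ for $s\in[0,1]$. We have $h(0)\le r\log m$, and we want to bound $h(1)$. If $R$ is empty then $h(1)=h(0)$, so assume it is not.

*Step 1: the score.* Under $\theta_s$, the derivative in $s$ of the ballots' log-likelihood is $\Xi=\sum_i\xi_i$, where
$$\xi_i=-\Delta\,\mathbb E[\langle\mathbf 1_R,Z_i\rangle\mid B_i].$$
The $\xi_i$ are independent and centred. By Lemmas 1 and 5,
$$\sum_i\mathbb E\xi_i^2=\Delta^2I_R(\theta_s)\le\frac{2rNb\lambda}{1-\kappa^2}\,e^{\Delta\sqrt{2r\log M}/\kappa}.$$
Let $D=\Delta\sqrt r$, $d=2D\sqrt{\log n}$ and $\Psi(y)=y^2(e^{2|y|}-e^{2d})_+$. The function $\Psi$ is even and convex. Jensen's inequality and Cauchy–Schwarz give
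$$\mathbb E\Psi(\xi_i)\le\mathbb E\Psi(DZ)\le\big(\mathbb E[D^4Z^4e^{4D|Z|}]\big)^{1/2}\Pr\big[|Z|>2\sqrt{\log n}\big]^{1/2}\le C/n.$$
For $0<\mu\le2$ we have
$$e^{-\mu y}\le1-\mu y+\tfrac12\mu^2y^2e^{2|y|}\le1-\mu y+\tfrac12\mu^2\big(e^{2d}y^2+\Psi(y)\big).$$
Therefore $\log\mathbb Ee^{-\mu\Xi}\le\mu^2V$, where $V=\Gamma(M)\,rNb\lambda+C$.

*Step 2: moving from $x$ to $x'$.* We have $h'(s)=-\mathbb E[\Xi\mid A]$. By Jensen's inequality,
$$\mu h'(s)\le\log\mathbb E[e^{-\mu\Xi}\mid A]\le h(s)+\mu^2V.$$
Taking $\mu=s+\eta$ gives $\big(h(s)/(s+\eta)\big)'\le V$. Hence
$$h(1)\le h^*:=(1+\eta)\big(V+r\eta^{-1}\log m\big).$$

*Step 3: summing over worlds.* We have $\pi(x')\ge q^r\pi(x)$, and each $x'$ arises from at most $(m+1)^r$ worlds $x$. So
$$\Pr[\text{failure}]\ge\pi(\mathcal G)\,q^r(m+1)^{-r}e^{-h^*}.\qquad∎$$

**Proof of Theorem 1.** If $\Delta<1$, take $\kappa^2=1-\Delta^2/2$, so that Lemma 2 gives $\rho=\Delta$. Otherwise take $\kappa^2=1/2$. Apply (1) with $\eta=1$ and $M=(nb)^{(1+\rho)/2}$. Then $nb\,M^{-(1-\rho)/(1+\rho)}=M$ and $\Gamma(M)\le e^{C\sqrt{\log(nb)}}$. ∎

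**Proof of Proposition 2.** Take $G=\lceil\varepsilon M\rceil$. By Chernoff's bound we can fix $\zeta>0$, depending only on $p$ and $\varepsilon$, with
$$\Pr[\mathrm{Bin}(G,p)<3\zeta G]\le e^{-(1-\varepsilon)LG}.$$
Assign the cells uniformly at random, independently for each voter. Some fixed assignment does at least as well as the average. Every $o(1)$ below is uniform in the world $x$.

*Step 1: choosing a group.* Call a group *healthy* if its honest fraction is at least $3\zeta$, and *barren* if that fraction is below $\zeta$. By (W), $\Delta^2G\to\infty$. So a voter's test accepts a healthy group with probability $1-o(1)$ and a barren group with probability $o(1)$.

Fix a world whose first healthy group has index $\ell\le J$. Then some non-barren group is chosen with probability at least $(1-o(1))/\ell$. The choice is independent of the cell winners, because a Gaussian group average is independent of the differences within the group.

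*Step 2: winning a cell.* Whatever the types in a cell, a given member wins it with probability $(1+o(1))/g$. Indeed, this probability lies between the two obtained from $g$ standard Gaussians by shifting that member by $-\Delta$ and by $+\Delta$. Now use the Lipschitz bound of Lemma 5 and $\Delta\sqrt{\log g}\to0$.

Next compare an honest $j$ with a malicious $j'$ in the same group, each conditioned on lying in a cell. Let $W$ be the best signal among the random rivals of $j'$, so that $j'$ wins with probability $\Pr[Z>W]$. Exchanging $j$ and $j'$ shows that the rivals of $j$ are stochastically no stronger. So $j$ wins with probability at least
$$\Pr[Z+\Delta>W]=\mathbb E\big[e^{\Delta Z-\Delta^2/2};Z>W\big]\ge\Pr[Z>W]\;e^{\Delta\mathbb E[Z\mid Z>W]-\Delta^2/2}.$$
Given $Z>W$, the density of $Z$ is proportional to $\varphi(z)\Phi(z)^{g-1}\chi(z)$. Here $\chi$ is a mixture of nonnegative powers of $\Phi(z-\Delta)/\Phi(z)$. It is nondecreasing because $\Phi$ is log-concave. Hence $\mathbb E[Z\mid Z>W]$ is at least the mean $m_g\sim\sqrt{2\log g}$ of the maximum of $g$ standard Gaussians. Thus $j$ is approved at least $e^\gamma$ times as often as $j'$, where
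$$\gamma=\Delta m_g-\Delta^2/2\sim\Delta\sqrt{2\log g}\to0.$$

Let $u$ be the largest approval probability of an honest candidate in a non-barren group. A candidate lies in a cell with probability $tg/G$, so
$$u\ge(1-o(1))\,t/(\ell G).$$
By symmetry, at least $\zeta G$ honest candidates have approval probability exactly $u$. Every malicious candidate has approval probability at most $ue^{-\gamma}$. In non-barren groups this is the comparison above, and elsewhere the probability is $o(t/G)$.

*Step 3: counting the votes.* Put $z=nu(1-\varepsilon\gamma)$ and $h=\lceil r/\varepsilon^2\rceil$. Fix $h+k$ honest candidates with approval probability $u$. If $k$ of them score above $z$, then so does every winner. Failure therefore requires one of two events:

- (a) some $h$ of these honest candidates have total score at most $hz$;
- (b) some $r$ malicious candidates have total score at least $rz$.

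Let $S$ be one of these sets, and let $\xi$ count one voter's approvals in $S$. Winners of different cells are independent given the assignment. So the probability that two given members are both approved is at most $2u/g$, and $\mathbb E\xi^2\le(1+o(1))|S|u$. For $y=o(1)$, Bernstein's inequality bounds the probability that the total score deviates from its mean by $n|S|uy$, in a given direction, by
$$\exp\big(-(1-o(1))\,n|S|uy^2/2\big).$$
In (a), $y=\varepsilon\gamma$. In (b), $y=1-\varepsilon\gamma-e^{-\gamma}\sim(1-\varepsilon)\gamma$. In both cases the exponent is at least
$$(1-o(1))(1-\varepsilon)^2\,rnu\Delta^2\log g\ \ge\ (1-\varepsilon)^3\,\frac{LM^2}{\ell G}.$$
There are $n^{O(1)}$ sets $S$.

*Step 4: averaging over worlds.* The first $\ell-1$ groups are all unhealthy with probability at most $e^{-(1-\varepsilon)L(\ell-1)G}$. Hence
$$\Pr[\text{failure}]\le e^{-(1-\varepsilon)LJG}+n^{O(1)}\sum_{\ell=1}^J\exp\Big(-(1-\varepsilon)^3L\Big[(\ell-1)G+\frac{M^2}{\ell G}\Big]\Big).$$
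The bracket is at least $2M-G$. Also $JG\ge2M$ and $\log n=o(M)$. Since $(1-\varepsilon)^3(2-\varepsilon)\ge2-7\varepsilon$, we get $\mathcal E\ge(2-8\varepsilon)LM$ for large $n$. ∎

**Proof of Theorem 2.** For the upper bound, take $\kappa^2=\Delta\log n$. Then $\kappa\to0$, and Lemma 2 gives $\rho\le\Delta/\kappa$. Consequently
$$\rho\log n\to0,\qquad\Gamma(M)\to1\quad\text{whenever }1\le M\le n^{O(1)}.\tag{2}$$
Apply (1) with $M=r\sqrt{Nb/L}$. This gives $\mathcal E\le(2+\eta+o(1))\,r\sqrt{LNb}$ for every fixed $\eta\in(0,1]$.

For the lower bound, fix $\varepsilon$. Let $g\to\infty$ so slowly that $\log g=o(b)$ and $g^2b=o(N)$. Put $t=\lfloor(b-\log(J+1))/\log g\rfloor$. Then $Jg^t+1\le e^b$, $t\log g\sim b$ and $tg=o(\sqrt{Nb})$. Apply Proposition 2 and let $\varepsilon\to0$. ∎

**Proof of Proposition 3.** Form $S=\lceil\sqrt{Nb}\rceil$ disjoint slates of $k$ candidates. Give each voter at most $\lfloor b\rfloor\le S$ slates, so that each slate has $\nu=\lfloor n\lfloor b\rfloor/S\rfloor$ voters. A voter endorses an assigned slate if its signals sum to more than $\Delta k(1-(3\beta+q)/4)$. The most endorsed slate wins.

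Call a slate *clean* if it has at most $(\beta+q)k/2$ malicious members. By Hoeffding's inequality, no slate is clean with probability at most $e^{-Sk(\beta-q)^2/2}$.

Put $z=\Delta\sqrt k(\beta-q)/4\to0$. A clean slate is endorsed with probability at least $\Phi(z)\ge\frac12+\frac z3$. A failing slate is endorsed with probability at most $\frac12-\frac z3$. Except with probability $Se^{-2\nu z^2/9}$, all clean slates score above $\nu/2$ and all failing slates below it. Since $\nu\Delta^2\sim\sqrt{Nb}$, the claim follows. ∎

### A.3 Proofs for Section 5

**Proof of Proposition 4.** Take $b=t\log(m+1)$. The all-malicious world gives $\mathcal E\le Lm$. By neutrality, $a_R(\theta)$ is unchanged when $R$ and $\theta$ are relabelled together.

1. We may assume $m\ge\sqrt n$. Take $\kappa^2=1/2$. For large $n$, at least $pm/2$ candidates are honest with probability at least $\frac12$. They all receive the same attention, which is therefore at most $2/(pm)$. Apply Lemma 4 with $M=m$, $\lambda=2r/(pm)$ and $\eta=1$.

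2. Put $m_0=\Lambda/(2L)$. We may assume $m\ge m_0$, so $b\to\infty$. Take $\kappa^2=\Delta\log n$.

   At each point, $|R|f_R=\mathbf 1_R^\top F\mathbf 1_R$ for a positive semidefinite matrix $F$, the rescaled Fisher matrix. Lemma 1 gives $\operatorname{tr}F\le1$ and $\mathbf 1^\top F\mathbf 1\le m/(2b)$. The average of $\mathbf 1_R^\top F\mathbf 1_R$ over sets of size $i$ is at most $(i/m)\operatorname{tr}F+(i/m)^2\,\mathbf 1^\top F\mathbf 1$. By symmetry, every $R$ with $|R|\le r$ therefore has
   $$\mathbb E_\pi a_R(\Delta X)\le w:=\frac{1+r/(2b)}m.$$
   Lemma 2 and a union bound show that, with probability at least $\frac12$, all these $a_R$ are at most
   $$\lambda=\big(2(m+1)^r\big)^\rho\,w^{1/(1+\rho)}.$$
   By (2), $\lambda=(1+o(1))/m$. Lemma 4 with $M=m$ now gives
   $$\mathcal E\le(1+\eta+o(1))\,rNt\,\frac{\log(m+1)}m+O(\eta^{-1}\log n).$$
   The function $\log(m+1)/m$ is decreasing, and $rNt\log(m_0+1)/m_0\sim\Lambda/2$. Let $\eta\to0$. ∎

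**Proof of Corollary 2.** Apply Proposition 2 with $g=\lfloor\sqrt N\rfloor$ and let $\varepsilon\to0$. Its hypotheses hold because $M$ is of order $\sqrt{N\log N}$, and $2\sqrt{rLNt\log g}\sim\Lambda$. Compare with Proposition 4. The last claim is the upper bound of Theorem 2 with $b=t\log(m+1)\sim\frac t2\log N$. ∎

**Proof of Proposition 5.** Let $\nu=\lfloor n/(3k)\rfloor$. Take $k$ disjoint lists of $\nu+1$ candidates, and give each list $2\nu+1$ voters. All other voters abstain.

The first $\nu$ voters of a list examine its candidates in order. Each approves the current candidate if its signal exceeds $\Delta/2$, and otherwise abstains. A candidate's turn ends as soon as its abstentions outnumber its approvals. The remaining $\nu+1$ voters approve whichever candidate is current at the end. These $k$ finalists outscore everyone else and form the committee.

Imagine one search continuing forever on an infinite list, and let $T$ be the length of a turn. Turns are independent and identically distributed. Approvals minus abstentions form a random walk with positive drift for an honest candidate and negative drift for a malicious one. So $\Pr[T=\infty]>0$, and almost surely only honest candidates have infinite turns.

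If $T=d$, the walk is at zero after $d-1$ steps. By Hoeffding's inequality this has probability at most $e^{-\delta^2(d-1)/2}$, where $\delta=2\Phi(\Delta/2)-1$. Hence $y=\mathbb E[e^{\theta T};T<\infty]<1$ for some $\theta>0$.

Let $T^*$ be the total time before the first infinite turn. Then $\mathbb Ee^{\theta T^*}\le\sum_{i\ge0}y^i=1/(1-y)$. The finalist is honest unless $T^*>\nu$, so
$$\Pr[\text{failure}]\le\frac{ke^{-\theta\nu}}{1-y}.\qquad∎$$
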